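# Nearly Tight Memory Bounds for KV-Cache Compression in Tensor Transformer Decoding, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding $n$ tokens with tensor attention requires $\Omega(nd)$ bits of key-value (KV) cache when the dimension $d$ and the query norm are large enough multiples of $\log n$ [Chen, Li, Liang, Shi, Song and Tian, 2025]. For standard attention with logits bounded by $\rho$ and error $\epsilon$, later work found nearly tight bounds such as $e^{\rho}/\epsilon$, but the matching lower bounds need much larger dimension. We show that one explicit quantity governs both kinds of attention in every dimension: the effective dimension $D_\epsilon(d,\rho)$ of the softmax kernel on the sphere. For all $d\ge2$, all $\rho$ and all $\epsilon\le 1/160$, a decoder needs $\Omega(d\min\{n,D_\epsilon\})$ bits. We match this up to logarithmic factors for constant $\epsilon$, and up to $\mathrm{poly}(d,\rho,\log(n/\epsilon))$ factors for every such $\epsilon$. In particular, we obtain the exact exponent of $n$ whenever $d$, $\rho$ and $\log(1/\epsilon)$ are $O(\log n)$. The main tool is a determinant inequality for softmax matrices.

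## 1 Introduction

An autoregressive Transformer keeps the keys and values of earlier tokens so that it need not recompute them. This KV cache grows with the context, and it limits long-context inference. Tensor attention [SHT23, AS24] lets a query attend to pairs of tokens, and its cache consists of two key matrices and two value matrices.

Haris and Onak [HO25] proved that standard attention needs $\Omega(nd)$ bits when $d\ge C\log n$. Chen, Li, Liang, Shi, Song and Tian [CLL+25] extended this barrier to tensor attention. Both proofs use logits of order $\log n$ and unspecified large constants.

Later work on standard attention made the logit bound $\rho$ a parameter. Roughly $e^\rho/\epsilon$ stored tokens suffice, and this is nearly optimal in high dimension over a range of $\rho$ and $\epsilon$ [LAK26, CFI+26a, Coh26]. The matching lower bounds assume $d=\omega(\log n)$ or $d\gtrsim\rho^3$. They do not reach the scale $d,\rho=\Theta(\log n)$, where the $\Omega(nd)$ barrier sets in. This leaves the following question.

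> *How much memory does decoding require, as a joint function of the length, the dimension, the logit bound and the error?*

The answer is expressed through the eigenvalues $\lambda_\ell$ and multiplicities $N_\ell$ of the normalized kernel $e^{\rho\langle x,y\rangle}$ on the unit sphere:
$$D_\epsilon:=\sum_{\ell\ge0}N_\ell\min\{1,\lambda_\ell/\epsilon\}.$$
Our contributions hold for both tensor and standard attention.

- We prove a lower bound of $\Omega(d\min\{n,D_\epsilon\})$ bits, with an absolute constant and no relation assumed between the parameters (Theorem 4.1). For $d,\rho\ge2\ln n$, the same theorem raises the $\Omega(nd)$ bound of [CLL+25] to $\Omega(nd\log(1/\epsilon))$.
- We give a decoder that matches this up to logarithmic factors for constant $\epsilon$. A second, deterministic decoder matches it up to $\mathrm{poly}(d,\rho,\log(n/\epsilon))$ factors for every $\epsilon\le1/160$ (Theorem 4.2).
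- We compute the memory exponent in logarithmic dimension (Corollary 6.2). At $d=\rho=\ln n$ and constant error, the bound $e^\rho$ gives no compression, while the optimal memory is $n^{0.6225\ldots}$.
- In fixed dimension and at constant error, the optimal memory is $\min\{n,(1+\rho)^{(d-1)/2}\}$ up to logarithmic factors (Corollary 6.3).

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model and tools. Section 4 states the memory bounds. Section 5 builds the decoders, Section 6 evaluates the bounds in three regimes, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Related Work

**Memory bounds for attention.** Besides the $\Omega(nd)$ barrier, [HO25, CLL+25] treat $d=o(\log n)$ through the clustering algorithm SubGen [ZHMK24]. Kochetkova et al. [KSH+25] introduced discrepancy methods for KV caches. Liberty, Andoni and Kleiner [LAK26] and Cohen [Coh26] obtained coresets of about $\sqrt d\,e^\rho/\epsilon$ tokens. Their lower bound matches when $d\gtrsim\rho^3$, under further conditions on $\epsilon$.

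The closest work is by Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov. In [CFI+26a] they prove the upper bound $e^{\rho(1+o(1))}/\epsilon$ for $\rho=\Omega(\log n)$, with a nearly matching lower bound when $d=(\log n)^{1+\Omega(1)}$. For $\rho=(\log n)^{o(1)}$, polynomially small $\epsilon$ and $d=\log^an$, they prove the upper bound $(1/\epsilon)^{1-1/a+o(1)}$, and match it when $a>2$. In [CFI+26b] they apply sensitivity sampling to attention. This gives $O(e^\rho)$ tokens at constant error, with refinements under angle restrictions and lower bounds for $d=\omega(\log n)$.

These later papers measure error in $\ell_2$, sometimes with a data-dependent scale. We measure it coordinatewise. Our improvement over them is in the exponent, and we do not improve their polynomial factors in high dimension.

**Techniques we borrow.** Sensitivity sampling is from [LS10], and merge-and-reduce is from [BS80]. Halving a kernel coreset by discrepancy follows [PT20, KSH+25]. The idea of preserving a low-dimensional part exactly and balancing the rest appears in [CFI+26a], where that part consists of moments. We choose it by optimal design [KW60], using determinants to control discrepancy in the spirit of [Mat13].

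Adding a query to its key is Minty's parametrization [Min62]. It is related to Dudley's approximation of convex bodies [Dud74] and has been used in entropic transport [CPT23]. Our heat flow estimate is a determinant version of the Davies–Gaffney argument [Dav92]. Effective dimension is a standard notion in kernel regression [Zha05].

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 defines the decoding problem. Section 3.3 introduces the effective dimension. Section 3.4 states two results that we cite.

### 3.1 Notations

Throughout, $n,d\ge2$, $\rho>0$ and $0<\epsilon\le1/160$. We put
$$\Lambda:=\ln\big(nd(2+\rho)/\epsilon\big).$$
We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The ball of radius $\rho$ in $\mathbb R^d$ is $B_\rho$. Implicit constants are absolute unless we say otherwise.

### 3.2 Attention with KV Cache

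**Definition 3.1 (Tensor and standard attention).** A *tensor stream* consists of $n$ tokens $(q_i,k_{1,i},k_{2,i},v_{1,i},v_{2,i})\in(\mathbb R^d)^5$. Keys have Euclidean norm at most $1$, values lie in $[-1,1]^d$, and $\|q_i\|_\infty\le\rho$. The outputs are
$$o_i:=\frac{\sum_{a,b\le i}e^{\langle q_i,k_{1,a}\odot k_{2,b}\rangle}\,v_{1,a}\odot v_{2,b}}{\sum_{a,b\le i}e^{\langle q_i,k_{1,a}\odot k_{2,b}\rangle}}.$$
A *standard stream* has tokens $(q_i,k_i,v_i)$, with the same bounds on keys and values and with $\|q_i\|\le\rho$. Its outputs are $o_i:=\sum_{a\le i}e^{\langle q_i,k_a\rangle}v_a\big/\sum_{a\le i}e^{\langle q_i,k_a\rangle}$.

In both cases, the condition on $q_i$ says exactly that all admissible keys give logits in $[-\rho,\rho]$.

**Definition 3.2 (Memory).** A *decoder* reads the tokens once, in order, and outputs $\widehat o_i$ after token $i$. For every fixed stream and every $i$, it must satisfy $\|\widehat o_i-o_i\|_\infty\le\epsilon$ with probability at least $9/10$. It knows the parameters and the step number, and it may perform any measurable computation. Its *memory* is the number of bits that it keeps between tokens. We write $S$ for the least possible memory.

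Every statement about $S$ below holds for either kind of stream.

### 3.3 The Effective Dimension

Give the unit sphere of $\mathbb R^d$ its uniform probability measure. Put $\Phi:=\mathbb E_x e^{\rho x_1}\ge1$ and $K(x,y):=e^{\rho\langle x,y\rangle}/\Phi$. Let $Y_{\ell,1},\dots,Y_{\ell,N_\ell}$ be an orthonormal basis of the real spherical harmonics of degree $\ell$. The Funk–Hecke and addition formulas [AH12] give
$$K(x,y)=\sum_{\ell,m}\lambda_\ell Y_{\ell,m}(x)Y_{\ell,m}(y),\qquad \sum_mY_{\ell,m}(x)^2=N_\ell,\qquad \lambda_\ell=\frac{I_{\ell+d/2-1}(\rho)}{I_{d/2-1}(\rho)}.\tag{1}$$
Here $I_\nu$ is the modified Bessel function, and $0<\lambda_\ell\le\lambda_0=1$.

**Definition 3.3 (Effective dimension).** For $0<\delta\le1$, let
$$D_\delta:=\sum_\ell N_\ell\min\{1,\lambda_\ell/\delta\},\qquad \kappa:=D_1=K(x,x)=e^\rho/\Phi.$$
We also use the elementary counterpart $\Gamma_\delta:=\sup_{x\ge0}\bar N(x)\min\{1,\bar\lambda(x)/\delta\}$, where
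$$\bar N(x):=\frac{(x+d)^{x+d}}{x^xd^d},\qquad \bar\lambda(x):=\exp\Big(-\int_0^x\operatorname{arsinh}\frac{y+d/2}{\rho}\,dy\Big).$$
Finally, let $J:=\min_t e^{\rho\cosh t-td/2}$.

For $\delta\le\eta\le1$, the definitions give
$$D_\eta\le D_\delta\le(\eta/\delta)D_\eta,\qquad \Gamma_\eta\le\Gamma_\delta\le(\eta/\delta)\Gamma_\eta.\tag{2}$$

**Lemma 3.4 (Properties of $\Gamma_\delta$; proved in Appendix D.1).** Let $0<\delta\le1$. Then:

- (a) There are $t>0$ and $0<p\le1$ with $\Gamma_\delta=(2\sinh(pt/2))^{-d}\big(e^{\rho\cosh t}/(\delta J)\big)^p$.
- (b) $\Gamma_\delta\le(2d+\rho+2+2\ln(1/\delta))^2D_\delta$.
- (c) $\Gamma_1=e^\rho(e\rho/d)^{d/2}/J$.

### 3.4 Tools from Earlier Work

**Lemma 3.5 (Partial coloring, [LM15]).** Let $a_1,\dots,a_N\in\mathbb R^m$, and let $c_1,\dots,c_N\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle x,a_j\rangle|\le c_j\|a_j\|$ for all $j$.

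In [LM15] these coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

**Lemma 3.6 (Hypercontractivity, [Nel73]).** Let $\mathcal Uf(x):=\mathbb Ef((x+g)/\sqrt2)$, where $g$ is a standard Gaussian vector. For every $P>1$ we have $\|\mathcal Uf\|_{2P-1}\le\|f\|_P$, with norms taken under the standard Gaussian measure.

## 4 Space Complexity Barriers in Every Dimension

Section 4.1 gives the lower bound, and Section 4.2 gives the upper bounds. Section 4.3 discusses the formulation with two cache matrices.

### 4.1 Memory Lower Bound

**Theorem 4.1 (Lower bound; proved in Appendix A).** For every $\eta\in[160\epsilon,1]$,
$$S\ \ge\ \frac d{64}\,\min\{n,D_\eta\}\,\log_2\frac{\eta}{80\epsilon}.$$
Taking $\eta=160\epsilon$ and using (2) gives $S=\Omega(d\min\{n,D_\epsilon\})$.

The proof uses only the last output. That output lies in $[0,1]^d$, so the bound also applies to $(1\pm\epsilon)$-approximation. In the hard tensor streams every query equals $\rho\mathbf 1$, so knowing the queries in advance does not help.

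### 4.2 Matching Upper Bounds

**Theorem 4.2 (Upper bounds; proved in Section 5.3).** There are decoders with each of the following memory bounds:

- (a) $O\big(nd\log(d(2+\rho)/\epsilon)\big)$, deterministic;
- (b) $O(d\,\kappa\,\epsilon^{-2}\Lambda^7)$, randomized;
- (c) $O(d^{3.5}\Lambda^{5.5}\,\Gamma_\epsilon)$, deterministic.

Part (a) simply stores the rounded cache. Combining the two theorems with $\kappa\le D_\epsilon$ and Lemma 3.4(b) gives our main result.

**Corollary 4.3 (Memory of decoding).** For all $n,d,\rho,\epsilon$ as in Section 3.1,
$$\Omega(1)\ \le\ \frac{S}{d\min\{n,D_\epsilon\}}\ \le\ O(\Lambda^{7.5})\cdot\min\big\{\epsilon^{-2},\ d^{2.5}(d+\rho)^2\big\}.$$

### 4.3 Two Cache Matrices

The two-cache formulation of [CLL+25] stores the $n^2$ rows $k_{1,a}\odot k_{2,b}$ and $v_{1,a}\odot v_{2,b}$. Its outputs are the same, so on tensor streams its optimal memory is $S$.

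The proof of the $\Omega(n^2d)$ bound in [CLL+25] feeds the decoder $n^2$ unrelated rows, which need not have this product form. That problem is standard attention on $n^2$ tokens, and Corollary 4.3 applies to it with $n^2$ in place of $n$.

## 5 Main Algorithms for Cache Compression

Section 5.1 shrinks a cache by sampling, and Section 5.2 shrinks it by balancing. Section 5.3 turns either procedure into a decoder.

**Definition 5.1 (Weighted cache).** A *weighted cache* $\mathcal C$ is a list of rows $(w_j,k_j,v_j)$ with $w_j>0$, $\|k_j\|\le1$ and $v_j\in[-1,1]^d$. Put $f_0(v):=1$ and $f_c(v):=2+v_c$ for $1\le c\le d$, and define
$$Z_c(\mathcal C,u):=\sum_jw_jf_c(v_j)e^{\langle u,k_j\rangle}.$$
An *$\eta$-approximation of $\mathcal C$ on $U$* is a reweighted sublist $\mathcal C'$ with $e^{-\eta}\le Z_c(\mathcal C',u)/Z_c(\mathcal C,u)\le e^\eta$ for all $u\in U$ and $0\le c\le d$.

In this section, $\eta:=\epsilon/(6000\Lambda)$.

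### 5.1 Compression by Sampling

The *sensitivity* of row $j$ is $s_j:=\max_{u\in B_\rho}w_je^{\langle u,k_j\rangle}/Z_0(\mathcal C,u)$.

**Lemma 5.2 (Total sensitivity; proved in Appendix B).** If all weights are at least $1$ and sum to at most $2n$, then $\sum_js_j=O(\kappa\Lambda^2)$.

**Lemma 5.3 (Sampling).** Suppose that:

- $\mathcal C$ satisfies the hypothesis of Lemma 5.2;
- $U\subset B_\rho$ is a fixed set of at most $n^2+1$ points.

Then a procedure that does not know $U$ returns, with probability at least $1-1/(100n)$, an $\eta$-approximation on $U$ with $O(\kappa\Lambda^5/\epsilon^2)$ rows. All its weights are at least $1$.

*Proof.* Keep row $j$ independently with probability $\pi_j:=\min\{1,C\Lambda s_j/\eta^2\}$, and give it weight $w_j/\pi_j$. Each $Z_c$ is preserved in expectation. A row with $\pi_j<1$ contributes at most $3\eta^2Z_c(\mathcal C,u)/(C\Lambda)$.

By Bernstein's inequality, the relative error exceeds $\eta/2$ with probability at most $2e^{-\Omega(C\Lambda)}$. For a large constant $C$, we may take a union bound over all $(n^2+1)(d+1)$ pairs $(u,c)$. The size bound follows from Lemma 5.2 and Chernoff's inequality. ∎

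### 5.2 Compression by Balancing

Sampling costs a factor $\epsilon^{-2}$. To obtain the right dependence on $\epsilon$, we bound all minors of every softmax matrix.

**Theorem 5.4 (Determinant inequality; proved in Appendix C).** Suppose that:

- $y_1,\dots,y_M,z_1,\dots,z_M\in\mathbb R^d$ have squared norms at most $\rho$;
- $P_{ij}=a_ib_je^{\langle y_i,z_j\rangle}$ with $a_i,b_j>0$ and $\sum_{i,j}P_{ij}\le M$.

Then for all $t>0$ and $0<p\le1$,
$$|\det P|^{p/M}\le\frac1M\,\big(2\sinh(pt/2)\big)^{-d}\Big(\frac{e^{\rho\cosh t}}{J}\Big)^p.$$

**Corollary 5.5 (Minors of a softmax matrix).** For a weighted cache, let $P_{uj}:=w_je^{\langle u,k_j\rangle}/Z_0(\mathcal C,u)$, where $u\in B_\rho$. For $0<\delta\le1$, every $M\times M$ minor of $P$ has absolute value at most $\delta^{M-\Gamma_\delta}$.

*Proof.* The rows are nonnegative and sum to $1$, so every minor is at most $1$ in absolute value. This settles the case $M\le\Gamma_\delta$.

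Otherwise, apply Theorem 5.4 with $y_i=u_i/\sqrt\rho$, $z_j=\sqrt\rho\,k_j$ and the pair $(t,p)$ from Lemma 3.4(a). The minor $\Delta$ satisfies $(|\Delta|^{1/M}/\delta)^p\le\Gamma_\delta/M\le1$. Hence $|\Delta|\le\delta^M$. ∎

**Lemma 5.6 (Balancing; proved in Appendix D.2).** Every weighted cache with at most $n$ rows has an $\eta$-approximation on all of $B_\rho$ with $O(d^{2.5}\Lambda^{3.5}\Gamma_\epsilon)$ rows.

### 5.3 The Decoder

*Proof of Theorem 4.2.* **Rounding.** Round coordinates toward zero, so that each key moves by at most $\epsilon/(100(1+\rho))$ in norm and each value coordinate moves by at most $\epsilon/100$. Every logit changes by at most $\epsilon/50$. Every output coordinate therefore changes by at most $e^{\epsilon/25}-1+\epsilon/50\le\epsilon/10$.

The rounded keys and values of a token occupy $O(d\log(d(2+\rho)/\epsilon))$ bits, which proves (a). From now on we work with the rounded stream.

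**Merge and reduce.** Treat the two sequences $(k_{1,a},v_{1,a})_a$ and $(k_{2,b},v_{2,b})_b$ separately. A new row enters with weight $1$, as a cache of level $0$. Whenever two caches have the same level, concatenate them, shrink the result, and move it up one level. For (b) we shrink by Lemma 5.3, and for (c) by Lemma 5.6.

After shrinking, raise each weight $w$ to the least integer power of $e^\eta$ that is at least $\max\{w,\eta e^{-2\rho}/(6n)\}$. If the total weight is at least $1/2$, then $Z_c\ge e^{-\rho}/2$ on $B_\rho$. Taking the maximum adds at most $\eta e^{-\rho}/2$ to $Z_c$. So this step is a $2\eta$-approximation.

For the first sequence let $U:=\{0\}\cup\{q_i\odot k_{2,b}:i,b\le n\}$. For the second let $U:=\{0\}\cup\{q_i\odot k_{1,a}:i,a\le n\}$. These sets lie in $B_\rho$ and do not depend on the random choices.

By induction, a cache of level $h\le\log_2n$ is a $3h\eta$-approximation on $U$ of the $2^h$ rows that it represents. Here $3h\eta\le\epsilon/1000$. Since $0\in U$, total weights stay in $[1/2,2n]$, as the induction requires. There are at most $2n$ merges, so in (b) all of them succeed with probability at least $49/50$. If a failure would exceed the memory budget, the decoder gives up.

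**Output.** At step $i$, define
$$T_{c,c'}:=\sum_{a,b\le i}f_c(v_{1,a})f_{c'}(v_{2,b})e^{\langle q_i,k_{1,a}\odot k_{2,b}\rangle},\qquad\text{so that}\qquad (o_i)_c=\frac{T_{c,c}-2T_{c,0}-2T_{0,c}}{T_{0,0}}+4.$$
The decoder evaluates the same expression on its stored weighted rows.

To bound the error, first replace the sum over $a$ for each $b$, using $u=q_i\odot k_{2,b}$. Then replace the sum over $b$ for each retained $a$, using $u=q_i\odot k_{1,a}$. All terms are positive, so each $T_{c,c'}$ changes by a factor within $e^{\pm\epsilon/500}$. The three ratios to $T_{0,0}$ are at most $9$, $3$ and $3$. The error is thus at most $21(e^{\epsilon/250}-1)\le\epsilon/10$.

For a standard stream, use one sequence, take $U=\{0,q_1,\dots,q_n\}$, and output $Z_c/Z_0-2$.

**Memory.** There are $O(\Lambda)$ caches, and a row with its weight takes $O(d\Lambda)$ bits. Lemmas 5.3 and 5.6 now give (b) and (c). ∎

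## 6 Space Complexity in Three Regimes

Section 6.1 revisits the regime of [CLL+25]. Sections 6.2 and 6.3 treat logarithmic and fixed dimension.

### 6.1 The Incompressible Regime

**Corollary 6.1.** Suppose that $\kappa\ge n$. Then:

- $S=\Omega(nd\log(1/\epsilon))$;
- if also $\epsilon\le1/(d(2+\rho))$, then $S=\Theta(nd\log(1/\epsilon))$.

The hypothesis holds when $d,\rho\ge2\ln n$. It also holds in every dimension $d\ge2$ once $\rho$ is large enough.

*Proof.* Use Theorem 4.1 with $\eta=1$, and Theorem 4.2(a). The quantity $1/\kappa=\mathbb Ee^{\rho(x_1-1)}$ decreases to $0$ as $\rho$ grows. The even moments of $x_1$ are at most those of a Gaussian of variance $1/d$, so $\ln\kappa\ge\rho-\rho^2/(2d)$. This is at least $\ln n$ when $\rho=2\ln n\le d$. ∎

### 6.2 Logarithmic Dimension

**Corollary 6.2 (The memory exponent).** Let $d=a\ln n$, $\rho=b\ln n$ and $\epsilon=n^{-c}$, where $a,b,c$ are bounded above by a constant. Then $S=n^{\min\{1,\gamma(a,b,c)\}}$ up to $\mathrm{polylog}(n)$ factors, where
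$$\gamma(a,b,c):=\max_{x\ge0}\Big[\ln\frac{(x+a)^{x+a}}{x^xa^a}-\max\Big\{0,\int_0^x\operatorname{arsinh}\frac{y+a/2}{b}\,dy-c\Big\}\Big].$$
For constant $\epsilon$, we may replace $\gamma(a,b,c)$ by
$$\gamma(a,b,0)=b+\frac a2-\sqrt{b^2+\frac{a^2}4}+\frac a2\ln\Big(\frac12+\sqrt{\frac14+\frac{b^2}{a^2}}\Big).$$

*Proof.* By Theorems 4.1 and 4.2 and Lemma 3.4(b), $S$ equals $\min\{n,\Gamma_\epsilon\}$ up to $\mathrm{polylog}(n)$ factors. Substituting $x\ln n$ for $x$ in Definition 3.3 gives $\Gamma_\epsilon=n^{\gamma(a,b,c)}$. The last claim follows from (2), Lemma 3.4(c), and $\ln J=\sqrt{\rho^2+d^2/4}-\frac d2\operatorname{arsinh}\frac d{2\rho}$. ∎

For example, $\gamma(1,1,0)=0.6225\ldots$

### 6.3 Fixed Dimension

**Corollary 6.3.** For fixed $d$ and $\epsilon$, $S=\min\{n,(1+\rho)^{(d-1)/2}\}$ up to a factor $O_{d,\epsilon}(\Lambda^7)$.

*Proof.* The density of $x_1$ is proportional to $(1-x_1^2)^{(d-3)/2}$. Laplace's method gives $\kappa=\Theta_d((1+\rho)^{(d-1)/2})$. Apply Theorem 4.1 with $\eta=1$, and Theorem 4.2(a) and (b). ∎

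## 7 Conclusion

The memory of tensor and standard attention decoding is $d\min\{n,D_\epsilon\}$, up to the factors in Corollary 4.3. This gives the exponent throughout the logarithmic regime, and so locates the point at which compression by a power of $n$ becomes impossible.

Two questions remain. When $\epsilon$ is small, our bounds differ by a polynomial in $d$ and $\rho$, which matters if either is a power of $n$. Also, our deterministic decoder uses an exponentially large net of queries, and we bound only its stored state. We do not know whether its memory can be achieved in polynomial time.

---

# Appendix

Appendix A proves the lower bound, and Appendix B bounds the total sensitivity. Appendix C proves the determinant inequality. Appendix D proves Lemmas 3.4 and 5.6.

## A Space Lower Bound

### A.1 A Well-Conditioned Set of Keys

**Lemma A.1.** Let $0<\eta\le1$, $D:=D_\eta$ and $1\le M\le\max\{1,D/16\}$. There are unit vectors $x_1,\dots,x_M$ such that the matrix $K_{ij}:=K(x_i,x_j)$ satisfies:

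- every row sum is at most $2D$;
- $\det K_{RR}\ge(\eta D/2)^{|R|}$ for every index set $R$.

*Proof.* Define the feature vector
$$\phi(x):=\Big(\sqrt{\min\{1,\lambda_\ell/\eta\}/D}\;Y_{\ell,m}(x)\Big)_{\ell,m}.$$
By (1), $\|\phi(x)\|=1$, and the kernel $K(x,y)-\eta D\langle\phi(x),\phi(y)\rangle$ is positive semidefinite. By orthonormality, $\mathbb E_x\langle\phi(x),e\rangle^2\le1/D$ for every unit vector $e$. Also $K(x,x)=\kappa\le D$. If $M=1$, any point works.

Otherwise, draw $2M$ independent uniform points. Call $x_i$ *good* if both of the following hold.

1. The projection of $\phi(x_i)$ onto the span of the earlier features has squared norm at most $1/2$.
2. $\sum_{j\ne i}K(x_i,x_j)\le D$.

The two quantities have expectations at most $2M/D\le1/8$ and $2M\le D/8$. By Markov's inequality, each point is good with probability at least $5/8$. So some outcome has $M$ good points, and we keep these.

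Both properties survive the deletion of the other points. The second gives the row sums. By the first and Gram–Schmidt, the features indexed by $R$ have Gram determinant at least $2^{-|R|}$. The determinant is monotone on positive semidefinite matrices, which gives the bound on $\det K_{RR}$. ∎

### A.2 Proof of Theorem 4.1

Let $D:=D_\eta$ and $M:=\min\{\lfloor n/2\rfloor,\max\{1,\lfloor D/16\rfloor\}\}$. Then $\min\{n,D\}/32\le M\le D$. Take the points of Lemma A.1.

Let $V\in[0,1]^{M\times d}$ have rows $V_j$. We build streams whose prefix depends only on $V$ and whose suffix depends only on an index $i\le M$. The last output will be
$$o_n=\frac1{z_i}\sum_jK_{ij}V_j,\qquad\text{where $0<z_i\le10D$ does not depend on $V$.}\tag{3}$$

**Tensor streams.** Every query is $\rho\mathbf 1$. Let $h:=\lfloor n/(2M)\rfloor\ge n/(4M)$. For each $j$, the prefix contains $h$ copies of $(k_1,k_2,v_1,v_2)=(x_j,0,V_j,0)$. The suffix contains $n':=n-hM\ge n/2$ copies of $(0,x_i,0,\mathbf 1)$.

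A pair $(a,b)$ with $a$ in the prefix and $b$ in the suffix has logit $\rho\langle x_i,x_j\rangle$ and value $V_j$, for the corresponding $j$. Every other pair has logit $0$ and value $0$. Dividing numerator and denominator by $n'h\Phi$ gives (3), with
$$z_i\le\sum_jK_{ij}+\frac{n^2}{n'h}\le2D+8M.$$

**Standard streams.** For each $j$, the prefix contains $\lfloor(n-1)/M\rfloor$ copies of $(0,x_j,V_j)$. Between $1$ and $M$ tokens remain, and each equals $(\rho x_i,0,0)$. This gives (3) with $z_i\le2D+M$.

**Counting.** Let $A_{ij}:=K_{ij}/z_i$. Then $\det A_{RR}\ge(\eta/20)^{|R|}$ for every $R$.

Draw $V$ uniformly. Fix the decoder's coins so that its last output fails with probability at most $1/10$ over $V$ and a uniform $i$. Put $r:=\lceil M/2\rceil$. By Markov's inequality, with probability at least $4/5$ over $V$, at least $r$ suffixes are answered correctly.

Fix a memory state after the prefix, and a set $R$ of $r$ indices. The state determines the answer to every suffix. Condition on the rows of $V$ outside $R$. If all answers in $R$ are correct, then each column of $A_{RR}V_R$ lies in a prescribed cube of side $2\epsilon$. This has probability at most
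$$\big((2\epsilon)^r/\det A_{RR}\big)^d\le(40\epsilon/\eta)^{Md/2}.$$
There are $2^S$ states and at most $2^{M-1}$ sets $R$. Hence $4/5\le2^{S+M-1}(40\epsilon/\eta)^{Md/2}$, and
$$S\ge\frac{Md}2\log_2\frac\eta{40\epsilon}-M\ge\frac{Md}2\log_2\frac\eta{80\epsilon},$$
where the second step uses $d\ge2$. ∎

## B Total Sensitivity

*Proof of Lemma 5.2.* Write $Z(u):=Z_0(\mathcal C,u)$ and $L:=\ln(2n)\ge1$. Let $u_i$ attain $s_i$. Comparing with $u=0$ gives $s_i\ge w_i/(2n)$, that is, $Z(u_i)\le2n\,e^{\langle u_i,k_i\rangle}$. Since every $w_j\ge1$,
$$\langle u_i,k_i-k_j\rangle\ge-L\qquad\text{for all }i,j.\tag{4}$$
A row with $\|u_i\|<1$ has $s_i\le e^2w_i/\sum_jw_j$. Such rows contribute at most $e^2$ in total, and we set them aside.

**Mapping rows to the sphere.** For each remaining row, choose $t_i\ge1$ so that
$$x_i:=\tfrac12(k_i+t_iu_i/\rho)$$
is a unit vector. This is possible because the norm is at most $1$ at $t_i=1$. Moreover, $t_i\le3\rho$.

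Split the rows into $O(L\ln(2+\rho))$ classes, so that within a class all $t_i$ lie in one interval $[t,t(1+1/L)]$ with $t\ge1$. For $i,j$ in the same class,
$$\rho\|x_i-x_j\|^2\ \ge\ t_i\langle u_i,k_i-k_j\rangle+t_j\langle u_j,k_j-k_i\rangle\ \ge\ t\big(\langle u_i-u_j,k_i-k_j\rangle-2\big),$$
where the first step uses $\|a+b\|^2\ge4\langle a,b\rangle$ and the second uses (4). Therefore
$$\langle u_i-u_j,k_i-k_j\rangle\le\rho\|x_i-x_j\|^2+2.\tag{5}$$

**Bounding one class.** Let all sums range over one class, and put $\sigma:=\sum_is_i$. Let $P_{ij}:=w_je^{\langle u_i,k_j\rangle}/Z(u_i)$. Then
$$P_{ij}P_{ji}=s_is_je^{-\langle u_i-u_j,k_i-k_j\rangle}.$$
It follows that
$$\sigma\ \ge\ \sum_{i,j}s_iP_{ij}\ \ge\ \sum_{i,j}\sqrt{s_is_jP_{ij}P_{ji}}\ \ge\ \frac1{e\kappa}\sum_{i,j}s_is_jK(x_i,x_j)\ \ge\ \frac{\sigma^2}{e\kappa}.$$
The first step uses $\sum_jP_{ij}\le1$. The second applies AM–GM to the terms $(i,j)$ and $(j,i)$. The third uses (5) and $e^{-\rho\|x-y\|^2/2}=K(x,y)/\kappa$. The last holds because $K-1$ is positive semidefinite by (1).

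Thus each of the $O(\Lambda^2)$ classes contributes at most $e\kappa$. ∎

## C The Determinant Inequality

The bound on $\sum P_{ij}$ will produce a potential $\psi$ that controls the scalings $a_i,b_j$. We then write $e^{\langle y,z\rangle}$ as a heat kernel and carry $\psi$ along the heat flow. Sections C.1 and C.2 supply the two estimates needed, and Section C.3 combines them.

Let $g_s$ be the density of $\mathcal N(0,sI_d)$, and let $T_sf:=g_s*f$.

### C.1 Smoothing a Potential

**Lemma C.1.** Let $\psi$ be Lipschitz, let $\sigma>0$, and suppose that $s':=s-2\sigma>0$. Define
$$F:=T_\sigma\ln T_{s'}e^{\psi},\qquad G:=T_\sigma\ln T_{s'}e^{-\psi}.$$
Then $F$ and $G$ are Lipschitz, and:

- (a) $F(x)+G(x')\ge-\|x-x'\|^2/(4s')$;
- (b) $(T_\sigma e^{2F})^{1/2}\le T_se^\psi$ and $(T_\sigma e^{2G})^{1/2}\le T_se^{-\psi}$.

*Proof.* Neither $f\mapsto T_\sigma f$ nor $f\mapsto\ln T_{s'}e^f$ increases Lipschitz constants. By Cauchy–Schwarz,
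$$T_{s'}e^\psi(x)\;T_{s'}e^{-\psi}(x')\ge\Big(\int\sqrt{g_{s'}(w-x)g_{s'}(w-x')}\,dw\Big)^2=e^{-\|x-x'\|^2/(4s')}.$$
Take logarithms and average over a common Gaussian shift of $x$ and $x'$. This gives (a).

Part (b) is the known exponential form of hypercontractivity, and we include its derivation. Fix $y$ and let $\varphi(x):=\ln T_{s'}e^\psi(y+\sqrt{2\sigma}\,x)$. Then $\mathcal U\varphi(x)=F(y+\sqrt\sigma x)$. Jensen's inequality gives $e^{\mathcal U\varphi/P}\le\mathcal Ue^{\varphi/P}$. So Lemma 3.6 gives
$$\big(\mathbb Ee^{(2-1/P)\mathcal U\varphi}\big)^{1/(2-1/P)}\le\mathbb Ee^\varphi=T_se^\psi(y).$$
Let $P\to\infty$. The same argument applies to $-\psi$. ∎

### C.2 A Heat Flow Estimate for Determinants

Let $H:=\frac12(-\Delta+\|x\|^2)$ be the harmonic oscillator on $L^2(\mathbb R^d)$. Its quadratic form is $\mathcal E(v):=\frac12\int(\|\nabla v\|^2+\|x\|^2v^2)$. We use two classical facts [Tha93]. First, $\operatorname{tr}e^{-tH}=(2\sinh(t/2))^{-d}$. Second, $e^{-tH}$ has the Mehler kernel
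$$m_t(x,x')=(2\pi\sinh t)^{-d/2}\exp\Big(\frac{2\langle x,x'\rangle-(\|x\|^2+\|x'\|^2)\cosh t}{2\sinh t}\Big).$$
Let $E_M$ be the sum of the $M$ smallest eigenvalues of $H$, counted with multiplicity. By AM–GM,
$$e^{-tE_M/M}\le(2\sinh(t/2))^{-d}/M\qquad\text{for all }t>0.\tag{6}$$

**Lemma C.2.** Suppose that:

- $\phi_1,\dots,\phi_M,\chi_1,\dots,\chi_M$ are multiples of translated Gaussian densities;
- $\tau>0$, and $F,G$ are Lipschitz with $F(x)+G(x')\ge-\|x-x'\|^2/(2\tau)$.

Then
$$\big|\det\big(\langle e^{-\tau H}\phi_i,\chi_j\rangle\big)\big|\le e^{-\tau E_M}\prod_i\|e^F\phi_i\|\,\|e^G\chi_i\|.$$

*Proof.* We may assume that the $\phi_i$ are linearly independent, since otherwise the determinant is zero. Let $F_0:=F$ and
$$F_\theta(x):=\min_y\big[F(y)+\|x-y\|^2/(2\theta)\big].$$
By the Hopf–Lax theorem [Eva10, §3.3], $F_\theta(x)$ is jointly Lipschitz in $(\theta,x)$, and $\partial_\theta F_\theta+\frac12\|\nabla F_\theta\|^2=0$ almost everywhere. The hypothesis says that $-F_\tau\le G$.

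Let $\phi$ be a linear combination of the $\phi_i$. Put $u:=e^{-\theta H}\phi$ and $v:=e^{F_\theta}u$. The function $u$ is a finite combination of Gaussians, so we may differentiate under the integral and integrate by parts. Using
$$\langle\nabla(e^{2F_\theta}u),\nabla u\rangle=\|\nabla v\|^2-\|\nabla F_\theta\|^2v^2,$$
we obtain, for almost every $\theta$,
$$\frac12\frac d{d\theta}\|v\|^2=-\mathcal E(v)+\int\Big(\partial_\theta F_\theta+\frac12\|\nabla F_\theta\|^2\Big)v^2=-\mathcal E(v).$$

Let $W(\theta)$ be the Gram matrix of the functions $v_i(\theta):=e^{F_\theta}e^{-\theta H}\phi_i$. It is locally Lipschitz in $\theta$, and it is invertible because $e^{-\theta H}$ is injective. By polarization, $W'=-2\mathbf E$, where $\mathbf E_{ij}:=\mathcal E(v_i,v_j)$.

The number $\operatorname{tr}(W^{-1}\mathbf E)$ is the trace of $\mathcal E$ on an $M$-dimensional subspace. By the min-max principle it is at least $E_M$. Hence $(\ln\det W)'\le-2E_M$. Finally,
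$$\big|\det\big(\langle v_i(\tau),e^{-F_\tau}\chi_j\rangle\big)\big|\le\sqrt{\det W(\tau)}\prod_j\|e^G\chi_j\|\le e^{-\tau E_M}\prod_i\|e^F\phi_i\|\,\|e^G\chi_i\|.$$
The first step uses Cauchy–Schwarz for Gram determinants, Hadamard's inequality and $-F_\tau\le G$. The second uses the differential inequality and Hadamard's inequality for $W(0)$. ∎

### C.3 Proof of Theorem 5.4

By continuity, we may assume that $p<1$.

**Step 1: the potential.** The minimum defining $J$ is attained at $t_0:=\operatorname{arsinh}(d/(2\rho))$. Put $r:=e^{-t_0}\in(0,1)$ and $s:=1/(1+r)>1/2$. Then $1-r^2=dr/\rho$ and $\rho\cosh t_0=\rho r+d/2$. Therefore
$$J=e^{\rho r}(1-r^2)^{d/2}(e\rho/d)^{d/2}.\tag{7}$$
Completing the square gives
$$\int\frac{g_s(x-y)\,g_s(x-z)}{g_{1/(1-r^2)}(x)}\,dx=(1-r^2)^{-d/2}\,e^{\langle y,z\rangle-r(\|y\|^2+\|z\|^2)/2}.$$
Define
$$A(x):=\sum_ia_ie^{r\|y_i\|^2/2}g_s(x-y_i),\qquad B(x):=\sum_jb_je^{r\|z_j\|^2/2}g_s(x-z_j).$$
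By Cauchy–Schwarz and the identity above,
$$\Big(\int\sqrt{AB}\Big)^2\le\int\frac{AB}{g_{1/(1-r^2)}}=(1-r^2)^{-d/2}\sum_{i,j}P_{ij}\le(1-r^2)^{-d/2}M.$$

Let $\psi:=\frac12\ln(B/A)$. It is Lipschitz, because $2\psi$ is a difference of two log-sum-exp functions of affine forms. Put
$$\alpha_i:=a_ie^{r\|y_i\|^2/2}\,T_se^\psi(y_i),\qquad\beta_j:=b_je^{r\|z_j\|^2/2}\,T_se^{-\psi}(z_j).$$
Then $\sum_i\alpha_i=\int Ae^\psi=\int\sqrt{AB}$, and likewise $\sum_j\beta_j=\int\sqrt{AB}$. By AM–GM,
$$\Big(\prod_i\alpha_i\beta_i\Big)^{1/M}\le\frac{(1-r^2)^{-d/2}}{M}.\tag{8}$$

**Step 2: the heat kernel.** Set
$$h:=\frac{pt}2,\quad\tau:=t-2h,\quad c:=\frac{\sqrt{\sinh t}}{\cosh h},\quad\sigma:=\frac{\sinh2h}{4\sinh t},\quad\mu:=\sinh t\,\tanh h.$$
Let $\phi_i:=m_h(\sqrt{\sinh t}\,y_i,\cdot)$ and $\chi_j:=m_h(\sqrt{\sinh t}\,z_j,\cdot)$. By the semigroup property,
$$\langle e^{-\tau H}\phi_i,\chi_j\rangle=(2\pi\sinh t)^{-d/2}\,e^{\langle y_i,z_j\rangle-(\|y_i\|^2+\|z_j\|^2)(\cosh t)/2}.\tag{9}$$

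The number $s':=s-2\sigma$ satisfies
$$4s'\ \ge\ \frac{2(\sinh t-\sinh2h)}{\sinh t}\ \ge\ \frac{2\tau\cosh2h}{\sinh t}\ \ge\ \frac{2\tau}{c^2},$$
where the first step uses $s\ge1/2$, the second uses convexity of $\sinh$ on $[0,\infty)$, and the third uses $\cosh2h\ge\cosh^2h$.

Take $F,G$ from Lemma C.1. By part (a) of that lemma, $F(\cdot/c)$ and $G(\cdot/c)$ satisfy the hypothesis of Lemma C.2.

Mehler's formula also gives
$$m_h(x_0,x)^2=(2\pi\sinh2h)^{-d/2}\,e^{-\|x_0\|^2\tanh h}\,g_{(\tanh h)/2}(x-x_0/\cosh h).$$
Since $(\tanh h)/(2c^2)=\sigma$, we obtain
$$\begin{aligned}\|e^{F(\cdot/c)}\phi_i\|&=(2\pi\sinh2h)^{-d/4}e^{-\mu\|y_i\|^2/2}\,\big(T_\sigma e^{2F}(y_i)\big)^{1/2}\\&\le(2\pi\sinh2h)^{-d/4}e^{-\mu\|y_i\|^2/2}\;T_se^\psi(y_i),\end{aligned}\tag{10}$$
where the second step is Lemma C.1(b). The same bound holds with $G,\chi_j,z_j,-\psi$ in place of $F,\phi_i,y_i,\psi$.

**Step 3: collecting the factors.** Lemma C.2, (9) and (10) give
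$$|\det P|\le e^{-\tau E_M}\prod_i\Big[\alpha_i\beta_i\Big(\frac{\sinh t}{\sinh2h}\Big)^{d/2}e^{(\cosh t-\mu-r)(\|y_i\|^2+\|z_i\|^2)/2}\Big].$$
We have $\cosh t-\mu=\cosh(t-h)/\cosh h\ge1>r$. So we may replace each squared norm by $\rho$.

Put $Z:=(2\sinh h)^{-d}$. Then $(\sinh t/\sinh2h)^{d/2}=Z(2\mu)^{d/2}$. Also, (6) at time $2h$ gives $e^{-\tau E_M/M}\le(Z/M)^{1/p-1}$. Together with (8), these yield
$$|\det P|^{1/M}\le\Big(\frac ZM\Big)^{1/p}e^{\rho\cosh t}\cdot\frac{(2\mu)^{d/2}e^{-\rho\mu}}{e^{\rho r}(1-r^2)^{d/2}}.$$
As a function of $\mu>0$, the last numerator has maximum $(d/(e\rho))^{d/2}$. By (7), the last fraction is at most $1/J$. Raising both sides to the power $p$ proves the theorem. ∎

## D From Determinants to Small Caches

### D.1 Proof of Lemma 3.4

Let $s(x):=\ln(1+d/x)$ and $t(x):=\operatorname{arsinh}((x+d/2)/\rho)$. These are the derivatives of $\ln\bar N$ and $-\ln\bar\lambda$.

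The function $s$ decreases from $\infty$ to $0$, while $t$ is positive and increasing. So they cross at a single point $x_0>0$. Let $x_1\ge0$ solve $\bar\lambda(x_1)=\delta$. The function defining $\Gamma_\delta$ has logarithmic derivative $s$ before $x_1$ and $s-t$ after it. Its maximum is therefore attained at $x_*:=\max\{x_0,x_1\}$.

**Part (a).** For $x>0$, with $s=s(x)$ and $t=t(x)$,
$$\bar N(x)=e^{s(x+d/2)}(2\sinh(s/2))^{-d},\qquad\bar\lambda(x)=e^{\rho\cosh t-t(x+d/2)}/J.$$
The first identity is direct. The two sides of the second agree at $x=0$ and have the same logarithmic derivative.

Take $x=x_*$ and $p:=s/t\le1$. The right side of (a) then equals $\bar N(x_*)(\bar\lambda(x_*)/\delta)^p$. Either $\bar\lambda(x_*)=\delta$, or $p=1$ and $\bar\lambda(x_*)\le\delta$. In both cases this value is $\Gamma_\delta$.

**Part (b).** For $x\ge\rho$ we have $t(x)\ge\operatorname{arsinh}1>\ln2$. Hence $x_0\le d+\rho$ and $x_1\le\rho+2\ln(1/\delta)$.

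Amos [Amo74] proved that, for $\nu\ge0$,
$$\frac{I_{\nu+1}(\rho)}{I_\nu(\rho)}\ge\frac\rho{\nu+1+\sqrt{\rho^2+(\nu+1)^2}}.$$
Thus $\lambda_{j+1}/\lambda_j\ge e^{-t(j)}$, and so $\lambda_j\ge\bar\lambda(j)$.

Let $\ell:=\lfloor x_*\rfloor$. Homogeneous polynomials of degree $\ell$ restrict injectively to the sphere, so $\sum_{j\le\ell}N_j\ge\binom{\ell+d-1}{d-1}$. Therefore
$$D_\delta\ge\binom{\ell+d-1}{d-1}\min\{1,\bar\lambda(x_*)/\delta\}.$$
On the other hand, the entropy bound for binomial coefficients gives
$$\bar N(x_*)\le\bar N(\ell+1)\le(\ell+d+2)\binom{\ell+d+1}{d}\le(\ell+d+2)^2\binom{\ell+d-1}{d-1}.$$
Since $\ell\le d+\rho+2\ln(1/\delta)$, this proves (b).

**Part (c).** For $\delta=1$ we have $x_*=x_0$ and $p=1$. At this point $\rho\sinh t=x_0+d/2=\frac d2\coth(t/2)$. Hence $4\sinh^2(t/2)=d/\rho$ and $\rho\cosh t=\rho+d/2$. Substitute these into (a). ∎

### D.2 Proof of Lemma 5.6

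Let $\theta:=1/(128(d+1))$ and $\delta:=\eta/(C(d\Lambda)^{1.5})$, where $\eta=\epsilon/(6000\Lambda)$ and $C$ is a large constant. We show how to remove a quarter of the rows from any cache $\mathcal C$ with
$$m\ge m_0:=\theta^{-1}\Gamma_\delta\ln(1/\delta)$$
rows.

Let $U\subset B_\rho$ be a $\delta$-net with $|U|\le(1+2\rho/\delta)^d$. For $u\in U$, let $p_u\in\mathbb R^m$ be the corresponding row of the matrix $P$ in Corollary 5.5.

**A subspace close to every row.** For a probability vector $\pi$ on $U$, define
$$Q(\pi):=I+\frac{\theta^2m}{\delta^2}\sum_u\pi_up_up_u^\top.$$
Then
$$\det Q(\pi)=\sum_{k\ge0}\Big(\frac{\theta^2m}{\delta^2}\Big)^k\sum_{|R|=|R'|=k}\Big(\prod_{u\in R}\pi_u\Big)(\det P_{RR'})^2\ \le\ \delta^{-2\Gamma_\delta}\sum_{k\ge0}\frac{(\theta m)^{2k}}{(k!)^2}\ \le\ e^{4\theta m}.$$
The first step is the Cauchy–Binet formula. The second uses Corollary 5.5, together with $\sum_{|R|=k}\prod_{u\in R}\pi_u\le1/k!$ and $\binom mk\le m^k/k!$. The third uses $m\ge m_0$ and $\sum_ka^{2k}/(k!)^2\le e^{2a}$.

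Choose $\pi$ to maximize $\ln\det Q(\pi)$, and write $Q:=Q(\pi)$. At a maximum over the simplex, each partial derivative is at most the $\pi$-average of the partial derivatives. So for every $u\in U$,
$$\frac{\theta^2m}{\delta^2}\,p_u^\top Q^{-1}p_u\le\operatorname{tr}(I-Q^{-1})\le m.$$
Let $W$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $e$. Since $Q\succeq I$, we have $\dim W\le4\theta m$. The component $p_u^\perp$ of $p_u$ orthogonal to $W$ satisfies $\|p_u^\perp\|\le\sqrt e\,\delta/\theta$.

**Partial coloring.** Let $\mathbf f_c:=(f_c(v_j))_j\in[1,3]^m$. Apply Lemma 3.5 to two families of vectors, with $0\le c\le d$:

- the vectors $\mathbf f_c\odot y$, for $y$ in a basis of $W$, with threshold $0$;
- the vectors $\mathbf f_c\odot p_u^\perp$, for $u\in U$, with threshold $4\sqrt{\ln(32(d+1)|U|)}$.

The first family contributes at most $4\theta m(d+1)=m/32$ to the sum in that lemma, and the second contributes $1/32$. We obtain $x\in[-1,1]^m$ such that, for all $c$ and all $u\in U$,
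$$|\langle x,\mathbf f_c\odot p_u\rangle|\le\xi,\qquad\text{where }\xi=O\big(\delta\,d^{1.5}\sqrt{\ln(2+\rho/\delta)}\big).$$

After negating $x$ if necessary, at least $m/4$ of its coordinates equal $-1$. Replace each $w_j$ by $w_j(1+x_j)$, and delete the rows of weight zero. For $u\in U$, this changes $Z_c(\mathcal C,u)$ by $Z_0(\mathcal C,u)\langle x,\mathbf f_c\odot p_u\rangle$. Since $Z_0\le Z_c$, the relative change is at most $\xi$.

Moving $u$ by at most $\delta$ changes both the old and the new sum by a factor within $e^{\pm\delta}$. So the new cache is an $O(\xi+\delta)$-approximation on all of $B_\rho$.

**Iteration.** After $O(\log n)$ rounds, fewer than $m_0$ rows remain. Since $\ln(2+\rho/\delta)=O(\Lambda+\log C)$, the errors sum to at most $\eta$ when $C$ is large enough. Finally, (2) gives
$$m_0=O\big(d\Lambda\,(\epsilon/\delta)\,\Gamma_\epsilon\big)=O(d^{2.5}\Lambda^{3.5}\Gamma_\epsilon).\qquad∎$$

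## References

- [AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.
- [Amo74] D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
- [AS24] J. Alman and Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. ICLR, 2024.
- [BS80] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1, 1980.
- [CFI+26a] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
- [CFI+26b] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Attention under bounded key-query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020.
- [CLL+25] Y. Chen, X. Li, Y. Liang, Z. Shi, Z. Song and Y. Tian. Time and memory trade-off of KV-cache compression in tensor transformer decoding. arXiv:2503.11108.
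- [Coh26] O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327.
- [CPT23] G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE* 62, 2023.
- [Dav92] E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58, 1992.
- [Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- [Eva10] L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.
- [HO25] T. Haris and K. Onak. Compression barriers in autoregressive transformers. COLT, 2025. arXiv:2502.15955.
- [KSH+25] E. Kochetkova, K. Sheth, I. Han, A. Zandieh and M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.
- [KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
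- [LAK26] E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
- [LS10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- [Mat13] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. AMS* 141, 2013.
- [Min62] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- [Nel73] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- [PT20] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63, 2020.
- [SHT23] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- [Tha93] S. Thangavelu. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.
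- [Zha05] T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.* 17, 2005.
- [ZHMK24] A. Zandieh, I. Han, V. Mirrokni and A. Karbasi. SubGen: Token generation in sublinear time and memory. arXiv preprint, 2024.
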